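# Low-Rank Sliding Windows Admit a Shared Linear Model: A Finite-Window Adamyan–Arov–Krein Theorem for Federated Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank Koopman methods stack the sliding windows of time series into a Hankel matrix and interpret its dominant subspace as a linear dynamical model. This paper justifies that interpretation for arbitrary finite data. Suppose that every client holds a multivariate record of at least $2W-1$ samples, where $W$ is the window length. If the pooled windows are at spectral distance less than $\sigma$ from a matrix of rank $k$, then they are within $K_0\sigma$ of the trajectories of one linear system of order at most $14k$. The constant $K_0$ is universal, and no stationarity, noise model or spectral gap is assumed. With order $k$ in place of $14k$, no universal constant exists. We also show that every block Hankel matrix with $W\times W$ blocks has a block Hankel approximation of rank at most $14k$ whose spectral error is within a factor $K_0$ of the unstructured rank-$k$ optimum. Finally, for records of at least $2W$ samples and norm-bounded local operators, one upload and one broadcast suffice to solve the FedKAD training problem within a factor $1+\varepsilon$, up to an arbitrarily small additive term. The number of reals in each message does not depend on $W$. We do not bound the server's running time.

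## I. Introduction

Many lightweight models of multivariate time series begin with the same two steps. They stack $W$ consecutive samples into a vector, and they keep a low-dimensional subspace of these vectors. Singular spectrum analysis [1] and Hankel dynamic mode decomposition [2] work in this way. Nguyen et al. [3] recently brought the idea to federated anomaly detection. In their method, FedKAD, the clients learn a shared low-rank basis of lifted windows and keep their reduced Koopman operators private.

This design raises two questions. The first is whether low rank indicates linear dynamics at all. For $n$ channels, a general $k$-dimensional subspace of windows has about $nWk$ parameters, whereas the parameter count of a linear system of order $k$ does not grow with $W$. Most low-dimensional subspaces are therefore not the trajectory space of any small system. The second question concerns communication. FedKAD exchanges a basis with more than $nW$ rows in every round, and it is natural to ask whether this dependence on $W$ is necessary.

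For an infinite, decaying record, the theorem of Adamyan, Arov and Krein (AAK) answers the first question: a Hankel operator has a best rank-$k$ approximation that is itself Hankel [4]. A finite record has two ends, and it may contain decaying, persistent and growing components of very different sizes. Tapering the record removes an end but destroys its low rank. To our knowledge, no AAK-type bound with constant losses in both rank and error was known for general finite Hankel matrices.

We prove such a bound. The key idea is to subtract a low-order trajectory and a small error so that all records vanish on a common interval. The records can then be cut at that interval, and each piece has only one end.

Our contributions are as follows.

- For records of length at least $2W-1$, one linear system of order $14k$ fits the windows of all clients as well as the best rank-$k$ subspace, up to a universal factor in spectral norm.
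- For block Hankel matrices with equally many block rows and columns, the approximation can itself be taken block Hankel.
- For records of length at least $2W$ and norm-bounded local operators, FedKAD training admits a near-optimal one-round protocol whose message lengths, counted in reals, are independent of $W$.
- Some increase of the order is necessary. At order $k$, the loss can grow as $k^{1/4}$.

## II. Background

### A. Low-Rank Koopman Learning

Optimal mode decomposition fits snapshot matrices $X,Y$ by minimizing $\|Y-PQP^\top X\|_F^2$ over orthonormal $P$ and square $Q$ [5]. FedKAD sums this loss over clients, with a common $P$ and a private $Q_i$ for each client. The analysis in [3] concerns stationary points of an iterative solver. We study the structure of the data instead.

### B. Hankel Approximation

Exact low rank is the subject of Kronecker's theorem and of realization theory [6]. The AAK theorem treats approximate low rank for infinite matrices. We use its block version [7], [8]: *if $\Gamma$ is a real infinite block Hankel matrix with finitely many nonzero entries, then some real block Hankel operator of rank at most $k$ lies within spectral distance $\sigma_{k+1}(\Gamma)$ of $\Gamma$.*

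For finite matrices, structured low-rank approximation is usually approached by local optimization [9]. Rochberg [10] characterized bounded and Schatten-class Hankel operators on an interval by splitting the symbol into a middle part and two end parts. Our proof uses the same three regions, with a splitting that depends on the data. Beylkin and Monzón [11] gave a finite analogue of the AAK construction and observed numerically that few exponentials are needed.

The closest quantitative result is due to Kapralov, Lawrence, Makarov, Musco and Sheth [12]. They show that a positive semidefinite Toeplitz matrix $T$ has a Toeplitz approximation of rank $\tilde O(r\log(1/\delta)/\varepsilon)$ with error $(1+\varepsilon)\|T-T_r\|_F+\delta\|T\|_F$. Positive semidefinite Hankel matrices are treated in [13]. Corollary IV.3(b) below removes the definiteness assumption, the additive term and the logarithms from the existence result of [12], and it allows blocks. Its dependence on $\varepsilon$ is worse, and we give no sublinear algorithm.

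### C. Distributed Sketches

Sketches that preserve all rank-$r$ projection costs are standard [14]. For unstructured data, distributed principal component analysis needs communication proportional to the dimension times the rank [15]. Our protocol combines the standard perturbation argument with the new structural theorem.

## III. System Model and Problem Formulation

### A. Records and Model Subspaces

Client $i\in\{1,\dots,N\}$ holds samples $x_i(0),\dots,x_i(T_i-1)\in\mathbb R^n$. Its windows are
$$z_i(t)=\big[x_i(t)^\top,\dots,x_i(t+W-1)^\top\big]^\top,\qquad 0\le t\le T_i-W .$$
Let $H=H(x)$ be the matrix whose columns are the windows of all clients. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j$ for the $j$-th largest singular value, and $\Delta_r(H)=\sum_{j>r}\sigma_j(H)^2$.

A *model subspace of order $s$* is the range $S$ of a matrix
$$O(C,A)=\big[C^\top,(CA)^\top,\dots,(CA^{W-1})^\top\big]^\top,$$
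where $C\in\mathbb R^{n\times s}$ and $A\in\mathbb R^{s\times s}$ is invertible. It consists of the windows of the trajectories $t\mapsto CA^t\xi$. Advancing such a window by one step replaces $\xi$ by $A\xi$, so the model is an exact Koopman model. We do not require $A$ to be stable.

Taking direct sums of systems shows that a sum of model subspaces is a model subspace, and that the orders add. Time reversal replaces $(C,A)$ by $(CA^{W-1},A^{-1})$ and preserves the order. The orthogonal projector onto $S$ is denoted by $\Pi_S$.

### B. The Federated Objective

Each window is lifted to $\Phi(z)=[z^\top,g(z)^\top]^\top$, where $g:\mathbb R^{nW}\to\mathbb R^m$ is arbitrary. In [3], $g$ consists of random $\tanh$ features. Let $Z_i$ contain the lifted windows of client $i$. Deleting its last column gives $X_i$, and deleting its first column gives $Y_i$. The training problem is
$$\min\ \sum_{i=1}^N f_i(P,Q_i),\qquad f_i(P,Q)=\|Y_i-PQP^\top X_i\|_F^2. \tag{1}$$
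We call $(P,\{Q_i\})$ *feasible* if $P$ has at most $r$ columns, these are orthonormal, and $\|Q_i\|\le\beta$ for a given $\beta\ge1$. The norm bound is an additional restriction. The formulation in [3] omits it, although the experiments there impose a spectral cap.

## IV. Main Results

Throughout, $K_0\ge1$ is a universal constant. In particular, it does not depend on $n$, $N$, $W$, $k$ or the record lengths.

**Theorem IV.1 (Shared linear model).** *Suppose that $T_i\ge2W-1$ for all $i$. For every $k\ge0$ and every $\sigma>\sigma_{k+1}(H)$, there is a model subspace $S$ of order at most $14k$ such that*
$$\|(I-\Pi_S)H\|\le K_0\,\sigma .$$

Every subspace of dimension $k$ has error at least $\sigma_{k+1}(H)$. The singular values therefore determine the best trade-off between model order and error, up to a constant factor in each. Some condition on the record length is needed, since $H$ is an arbitrary matrix when $T_i=W$.

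**Theorem IV.2 (Finite AAK theorem).** *Let $H$ be a real block Hankel matrix with $W\times W$ blocks of any size. For every $k\ge0$, there is a block Hankel matrix $\tilde H$ with*
$$\operatorname{rank}\tilde H\le14k,\qquad\|H-\tilde H\|\le K_0\,\sigma_{k+1}(H).$$

Reversing the block columns gives the same statement for block Toeplitz matrices.

**Corollary IV.3 (Squared error).** *Let $r\ge1$, $0<\varepsilon\le1$ and $\Delta_r(H)>0$.*

*(a) In the setting of Theorem IV.1, some model subspace of order $O(r/\varepsilon)$ contains a subspace $S'$ of dimension at most $r$ with $\|(I-\Pi_{S'})H\|_F^2\le(1+\varepsilon)\Delta_r(H)$.*

*(b) In the setting of Theorem IV.2, some block Hankel matrix $\tilde H$ of rank at most $r(2/\varepsilon)^{O(1)}$ satisfies $\|H-\tilde H\|_F^2\le(1+\varepsilon)\Delta_r(H)$.*

**Theorem IV.4 (Window-independent messages).** *Suppose that $T_i\ge2W$ for all $i$. Let $0<\varepsilon\le1/2$ and $\delta>0$. There is $R=O(\beta^2r/\varepsilon^2)$, independent of $\delta$, with the following properties.*

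*(a) Each client can form, from its own data, a message of $O((n+m+R)R)$ reals that determines a function $\tilde f_i$ with*
$$|\tilde f_i(P,Q)-f_i(P,Q)|\le\varepsilon\big(f_i(P,Q)+\delta\big)\quad\text{for all feasible }(P,Q).$$

*(b) For every feasible solution of (1) with loss $f$, there is a feasible solution with loss at most $f+\varepsilon(f+\delta)$ whose shared basis is specified by $O((n+m+R)R)$ reals.*

These statements give a one-round protocol.

1. Each client uploads the message in (a).
2. The server minimizes $\sum_i\tilde f_i$, to accuracy $\delta$, over bases of the form in (b), and broadcasts the result.
3. Each client refits $Q_i$, which is a convex problem.

The final loss is at most $1+O(\varepsilon)$ times the global optimum of (1), plus $O(N\delta)$. The same holds for any subset of participating clients. Step 2 is nonconvex, and we make no claim about its running time.

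## V. Approximation Analysis

The proof of Theorems IV.1 and IV.2 has four steps. We first treat records that vanish at one end. We next show that the Hankel form is small on a pair of shift-invariant spaces of codimension at most $k$. We then extend this bound to sums of products of their elements, which is the main step. Finally, we use duality to cut the records. The notation $\lesssim$ hides universal constants.

### A. Records That Vanish at One End

We identify a polynomial $F=\sum_jF_jz^j$ with its coefficient vector. The first lemma is a finite-dimensional version of the Pontryagin–Krein invariant subspace argument [16].

**Lemma V.1.** *Let $V$ be the space of polynomials of degree less than $L$ with coefficients in $\mathbb R^p$. Let $\mathcal E$ be a quadratic form on $V$ that is positive definite on a subspace of codimension at most $k$. Suppose that $\mathcal E(zF)\ge\mathcal E(F)$ whenever $\deg F<L-1$. Then there are $s\le k$, an invertible $Q\in\mathbb R^{s\times s}$ and $B\in\mathbb R^{s\times p}$ such that*
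$$\sum_jQ^jBF_j=0\quad\Longrightarrow\quad\mathcal E(F)\ge0 .$$

*Proof.* Subtract $\gamma\sum_j(L-j)\|F_j\|^2$ from $\mathcal E$. For a suitable small $\gamma>0$, the new form is nondegenerate, has at most $k$ negative eigenvalues, and satisfies the shift inequality strictly for $F\ne0$. It suffices to treat this smaller form, which we again call $\mathcal E$.

The form $(F,G)\mapsto\mathcal E(G)-\mathcal E(F)$ on $V\oplus V$ has signature $(pL,pL)$. It is positive definite on $\{(F,zF):\deg F<L-1\}$. Add $p$ vectors to obtain a positive definite subspace of dimension $pL$. Positive definiteness is an open condition, so we may perturb the added vectors until both coordinate projections of this subspace are bijective. The subspace is then the graph of an invertible map $U$ with
$$UF=zF\quad(\deg F<L-1),\qquad\mathcal E(UF)>\mathcal E(F)\quad(F\ne0).$$

The strict inequality persists for the Hermitian extension of $\mathcal E$, so $U$ has no eigenvalue of modulus one. Write $V=V_-\oplus V_+$ for the spectral subspaces inside and outside the unit circle. For nonzero $F\in V_-$ we have $\mathcal E(F)<\lim_j\mathcal E(U^jF)=0$, and hence $s=\dim V_-\le k$. For $F\in V_+$ we have $\mathcal E(F)\ge\lim_j\mathcal E(U^{-j}F)=0$.

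Let $\pi$ be the projection onto $V_-$ along $V_+$. Let $Q=U|_{V_-}$, and let $B$ be the restriction of $\pi$ to constants. Since $F=\sum_jU^jF_j$, we get $\pi F=\sum_jQ^jBF_j$. This vanishes exactly on $V_+$. ∎

**Lemma V.2.** *Suppose that the last $W-1$ samples of every record vanish, or that the first $W-1$ samples of every record vanish. If $\sigma>\sigma_{k+1}(H)$, then some model subspace $S$ of order at most $k$ satisfies $\|(I-\Pi_S)H\|\le\sigma$.*

*Proof.* By time reversal, it suffices to treat the first case. We have
$$\|H^\top F\|^2=\sum_i\sum_{t=0}^{T_i-W}\Big(\sum_jF_j^\top x_i(t+j)\Big)^2 .$$
Let $\deg F<W-1$. Replacing $F$ by $zF$ removes the terms with $t=0$ and adds terms with $t=T_i-W+1$. The added terms vanish. Lemma V.1 therefore applies to $\mathcal E(F)=\sigma^2\|F\|^2-\|H^\top F\|^2$. The condition $\sum_jQ^jBF_j=0$ says that $F$ is orthogonal to $S=\operatorname{range}O(B^\top,Q^\top)$. ∎

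### B. Bound on a Pair of Shift-Invariant Spaces

For the rest of this section, assume that $T_i\ge2W-1$ and $\sigma>\sigma_{k+1}(H)$. Put
$$c=\lfloor(W-1)/2\rfloor,\qquad h=\lfloor c/2\rfloor,$$
$$\xi_t=\big[x_1(2c+t),\dots,x_N(2c+t)\big]\in\mathbb R^{n\times N},\qquad|t|\le2c .$$
Let $\mathcal L^p$ be the space of Laurent polynomials with coefficients in $\mathbb C^p$, and let $\mathcal L_c^p$ consist of those with exponents in $[-c,c]$. For an $n\times N$ matrix Laurent polynomial $f$ with exponents in $[-2c,2c]$, define
$$\Lambda(f)=\sum_t\operatorname{tr}(\xi_t^\top f_t).$$
On $\mathcal L_c^n\times\mathcal L_c^N$ we have $\Lambda(FG^\top)=\sum_{a,b}F_a^\top\xi_{a+b}G_b$. The matrix of this bilinear form is a submatrix of $H$, up to the order of the columns.

**Lemma V.3.** *There are subspaces $\mathcal F\subset\mathcal L^n$ and $\mathcal G\subset\mathcal L^N$, each defined by at most $k$ real linear equations and invariant under multiplication by $z^{\pm1}$, such that*
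$$|\Lambda(FG^\top)|\le\sigma\|F\|\|G\|\qquad(F\in\mathcal F\cap\mathcal L_c^n,\ G\in\mathcal G\cap\mathcal L_c^N). \tag{2}$$

*Proof.* Encode a real pair $(F,G)$ as the polynomial whose $j$-th coefficient is $(F_{j-c},G_{c-j})$, for $0\le j\le2c$. Consider
$$\mathcal E=\sigma\|F\|^2+\sigma\|G\|^2-2\Lambda(FG^\top).$$
This form has at most $k$ nonpositive eigenvalues. The shift acts as $(F,G)\mapsto(zF,z^{-1}G)$ and preserves $\mathcal E$. Apply Lemma V.1, write $B=[B_1,B_2]$, and set
$$\mathcal F=\Big\{F:\sum_aQ^aB_1F_a=0\Big\},\qquad\mathcal G=\Big\{G:\sum_bQ^{-b}B_2G_b=0\Big\}.$$
Both spaces are invariant, and $\mathcal E\ge0$ on the real pairs in (2). Rescaling $F$ and $G$ separately gives (2) for real vectors. A real matrix has the same norm over $\mathbb C$, so (2) holds in general. ∎

### C. Bound on Sums of Products

Let $\mathcal J$ be the span of all $FG^\top$ with $F\in\mathcal F$ and $G\in\mathcal G$. An element of $\mathcal J$ may be given by factors of high degree and very large norm. The next lemma replaces them by factors to which (2) applies.

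Integrals are over the unit circle with normalized measure. We write $\|\cdot\|_*$ for the nuclear norm and $\|f\|_1=\int\|f(z)\|_*\,dz$.

**Lemma V.4.** *There is a universal $K_1$ such that $|\Lambda(f)|\le K_1\sigma\|f\|_1$ for every $f\in\mathcal J$ with exponents in $[-h,h]$.*

*Proof.* **Localization.** For $|w|=1$, let $\omega_w(z)=1+W|z-w|$. Put $\ell=\lfloor c/4\rfloor+1$, so that $W/8\le\ell\le W$. On the circle, define
$$b(z)=\Big|\frac1\ell\sum_{j=0}^{\ell-1}z^j\Big|^4,\qquad b_w(z)=b(z/w).$$
The exponents of $b$ have absolute value at most $2(\ell-1)\le c-h$, and $b\lesssim\omega_1^{-4}$. Moreover, $b\ge1/2$ on an arc of length $\gtrsim1/W$. Hence
$$\int b\,\omega_1\lesssim\frac1W,\qquad\int b^2\gtrsim\frac1W. \tag{3}$$

We regard an $n\times N$ matrix Laurent polynomial $\Theta(z,\zeta)$ as a tensor in $\mathcal L^n\otimes\mathcal L^N$. Let $\|\Theta\|_*$ be its nuclear norm when both factors carry the $L^2$ norm. Let $\|\Theta\|_{*,w}$ be its nuclear norm when both carry the Hilbert norm $\|\omega_wF\|_{L^2}$. Then $\|\Theta\|_*\le\|\Theta\|_{*,w}$.

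**Construction of a tensor in $\mathcal F\otimes\mathcal G$.** Fix $w$, and define
$$\Theta_1=b_w(z)b_w(\zeta)f(z),\qquad\Theta_2=b_w(z)b_w(\zeta)f(\zeta),\qquad\Psi=\frac{\Theta_1-\Theta_2}{z-\zeta}.$$
By invariance, the columns of $f$ lie in $\mathcal F$ and its rows lie in $\mathcal G$. Thus $\Theta_1\in\mathcal F\otimes\mathcal L^N$ and $\Theta_2\in\mathcal L^n\otimes\mathcal G$.

The divided difference of a product $FG^\top$ is
$$F(z)\,\frac{G(z)^\top-G(\zeta)^\top}{z-\zeta}+\frac{F(z)-F(\zeta)}{z-\zeta}\,G(\zeta)^\top .$$
Since $f\in\mathcal J$, the tensor $\Psi$ therefore has zero image in $(\mathcal L^n/\mathcal F)\otimes(\mathcal L^N/\mathcal G)$. Also $\Psi\in V_1\otimes V_2$, where $V_1\subset\mathcal L^n$ and $V_2\subset\mathcal L^N$ are the spaces with exponents in $[-c,c-1]$. Restricting the two quotient maps to $V_1$ and $V_2$ gives
$$\Psi\in(\mathcal F\cap V_1)\otimes V_2+V_1\otimes(\mathcal G\cap V_2).$$

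Let $\pi_w$ be the orthogonal projector of $V_1$ onto $\mathcal F\cap V_1$ **for the weighted norm**. Put $\Psi_1=(\pi_w\otimes I)\Psi$ and $\Psi_2=\Psi-\Psi_1$. Since $I-\pi_w$ annihilates $\mathcal F\cap V_1$,
$$\Psi_1\in\mathcal F\otimes\mathcal L^N,\qquad\Psi_2\in\mathcal L^n\otimes\mathcal G,\qquad\|\Psi_1\|_{*,w}\le\|\Psi\|_{*,w}.$$
Now set
$$\Theta=\Theta_1-(z-\zeta)\Psi_1=\Theta_2+(z-\zeta)\Psi_2 .$$
The first expression lies in $\mathcal F\otimes\mathcal L^N$, and the second lies in $\mathcal L^n\otimes\mathcal G$. All exponents are in $[-c,c]$. Consequently,
$$\Theta\in(\mathcal F\cap\mathcal L_c^n)\otimes(\mathcal G\cap\mathcal L_c^N),\qquad\Theta(z,z)=b_w(z)^2f(z).$$

Applying (2) to the singular value decomposition of $\Theta$ gives $|\Lambda(b_w^2f)|\le\sigma\|\Theta\|_*$. Write $z-\zeta=(z-w)-(\zeta-w)$ and use $|z-w|\le\omega_w(z)/W$. We obtain
$$|\Lambda(b_w^2f)|\le\sigma\Big(\|\Theta_1\|_{*,w}+\frac2W\|\Psi\|_{*,w}\Big). \tag{4}$$
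The right side no longer involves $\mathcal F$ or $\mathcal G$.

**A bound for nuclear norms.** Let $\kappa$ be the de la Vallée Poussin kernel whose Fourier coefficients equal one on $[-W,W]$. It satisfies $|\kappa|\lesssim W\omega_1^{-2}$ and $\int|\kappa'|\lesssim W$. Since $\omega_w(z)\le\omega_w(u)\omega_u(z)$,
$$\|\omega_w\,\kappa(\cdot/u)\|_{L^2}\lesssim\sqrt W\,\omega_w(u).$$
Every $\Xi\in\mathcal L_c^n\otimes\mathcal L_c^N$ satisfies $\Xi(z,\zeta)=\iint\Xi(u,v)\kappa(z/u)\kappa(\zeta/v)\,du\,dv$. By the triangle inequality,
$$\|\Xi\|_{*,w}\lesssim W\iint\|\Xi(u,v)\|_*\,\omega_w(u)\omega_w(v)\,du\,dv. \tag{5}$$

**Bounding the first term.** Apply (5) to $\Theta_1$, substitute $(u,v)\mapsto(wu,wv)$, and integrate over $w$. By (3),
$$\int\|\Theta_1\|_{*,w}\,dw\lesssim W\Big(\int b\,\omega_1\Big)^2\|f\|_1\lesssim\frac{\|f\|_1}W .$$

**Bounding the second term.** The angular derivative $f'=f*\kappa'$ satisfies $\|f'\|_1\lesssim W\|f\|_1$. Integrating it along the shorter arc from $wu$ to $wv$ gives
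$$\int\frac{\|f(wu)-f(wv)\|_*}{|u-v|}\,dw\le\frac\pi2\|f'\|_1\lesssim W\|f\|_1 .$$
The same substitution in (5) now yields
$$\int\|\Psi\|_{*,w}\,dw\lesssim W\Big(\int b\,\omega_1\Big)^2W\|f\|_1\lesssim\|f\|_1 .$$

**Averaging.** The integral $\int b_w(z)^2\,dw=\int b^2$ does not depend on $z$. Integrating (4) over $w$ therefore gives
$$\Big(\int b^2\Big)|\Lambda(f)|\lesssim\frac{\sigma\|f\|_1}W .$$
The lemma follows from (3). ∎

### D. Cutting the Records

**Lemma V.5.** *The records can be decomposed as $x=y+e+x'$ so that:*

1. *the columns of $H(y)$ lie in a model subspace of order at most $2k$;*
2. *$\|H(e)\|\le K_1\sigma$;*
3. *$x_i'(t)=0$ for all $i$ whenever $|t-2c|\le h$.*

*Proof.* For a matrix sequence $\eta$, write $\Lambda_\eta(f)=\sum_t\operatorname{tr}(\eta_t^\top f_t)$. Let $\mathcal P_h$ be the space of real $n\times N$ Laurent polynomials with exponents in $[-h,h]$.

The dual of $L^1$ with the nuclear norm is $L^\infty$ with the spectral norm. By Lemma V.4 and the Hahn–Banach theorem, there is a matrix function $E$ with $\|E(z)\|\le K_1\sigma$ almost everywhere and
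$$\Lambda(f)=\int\operatorname{tr}\big(E(z)^\top f(z)\big)\,dz\qquad(f\in\mathcal J\cap\mathcal P_h).$$
Put $e_t=\operatorname{Re}\int E(z)z^t\,dz$ for $t\in\mathbb Z$. For real $F$ and $G$, the Cauchy–Schwarz inequality gives $|\Lambda_e(FG^\top)|\le K_1\sigma\|F\|\|G\|$. Thus every finite submatrix of $[e_{a+b}]$ has norm at most $K_1\sigma$.

The real functional $\Lambda-\Lambda_e$ on $\mathcal P_h$ vanishes on $\mathcal J\cap\mathcal P_h$. It therefore extends linearly to all real matrix Laurent polynomials so as to vanish on the real elements of $\mathcal J$. This extension equals $\Lambda_y$ for a real sequence $(y_t)_{t\in\mathbb Z}$, and
$$\xi_t=y_t+e_t\qquad(|t|\le h).$$

On real Laurent polynomials, the bilinear form $\Lambda_y(FG^\top)$ vanishes when $F\in\mathcal F$ and $G\in\mathcal G$. Its rank is thus at most $2k$. Its right kernel is invariant under $z^{\pm1}$, so multiplication by $z$ induces an invertible map $A$ on the quotient by this kernel. The quotient has dimension at most $2k$. Let $B$ send a constant vector to its class, and let $C$ send the class of $G$ to $\sum_ty_tG_t$. Then $y_t=CA^tB$.

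Define $y_i(t)$ and $e_i(t)$ to be the $i$-th columns of $y_{t-2c}$ and $e_{t-2c}$, and set $x'=x-y-e$. All three properties follow. ∎

### E. Proofs of Theorems IV.1 and IV.2

*Proof of Theorem IV.1.* Take the decomposition of Lemma V.5. Then $H(x')=H-H(y)-H(e)$ is a matrix of rank at most $3k$ plus a matrix of norm less than $(1+K_1)\sigma$. Write $x'=x^-+x^+$, where $x^-$ is supported on $t<2c-h$ and $x^+$ is supported on $t>2c+h$.

Split the $W$ block rows into two consecutive groups of size at most $\lceil W/2\rceil=c+1$. An interval that meets both supports has at least $2h+3\ge c+2$ points. Within each group, $H(x^-)$ is therefore obtained from $H(x')$ by setting some columns to zero, and the same is true of $H(x^+)$. Stacking the two groups gives
$$\sigma_{6k+1}\big(H(x^\pm)\big)<\sigma':=\sqrt2\,(1+K_1)\sigma. \tag{6}$$

The last $W-1$ samples of $x_i^-$ have indices at least $T_i-W+1\ge W$, so they vanish. The first $W-1$ samples of $x_i^+$ vanish because $2c\ge W-2$. Lemma V.2 provides model subspaces of order at most $6k$ for $H(x^-)$ and for $H(x^+)$, each with error at most $\sigma'$.

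Let $S$ be the sum of these two subspaces and the model subspace for $y$. Its order is at most $14k$, and
$$\|(I-\Pi_S)H\|\le K_1\sigma+2\sigma'=:K_0\sigma.\qquad∎$$

*Proof of Theorem IV.2.* Up to the order of the columns, $H$ is the matrix $H(x)$ for records with $T_i=2W-1$. The sequence $x^-$ vanishes for $t\ge W$. Extended by zero, its infinite Hankel matrix is just $H(x^-)$ padded with zeros. The same holds for the time reversal of $x^+$.

By (6) and the block AAK theorem, each of $H(x^\pm)$ is within $\sigma'$ of a block Hankel matrix of rank at most $6k$. Adding these two matrices to $H(y)$ gives a block Hankel matrix of rank at most $14k$ within $K_0\sigma$ of $H$. Such matrices form a closed set, so we may let $\sigma\downarrow\sigma_{k+1}(H)$. ∎

## VI. Consequences and Limits

### A. Squared Error

*Proof of Corollary IV.3.* Write $\Delta_j=\Delta_j(H)$ and $\sigma_j=\sigma_j(H)$.

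(a) Apply Theorem IV.1 with $k=r+\lceil K_0^2r/\varepsilon\rceil$ and $\sigma^2=\Delta_r/(k-r)>\sigma_{k+1}^2$. Let $H_r$ be the truncated singular value decomposition of $H$. The matrices $H_r$ and $H-H_r$ have orthogonal row spaces, so
$$\|H-\Pi_SH_r\|_F^2=\Delta_r+\|(I-\Pi_S)H_r\|_F^2\le\Delta_r+rK_0^2\sigma^2\le(1+\varepsilon)\Delta_r .$$
Take $S'=\operatorname{range}\Pi_SH_r$.

(b) Let $\tilde H$ be given by Theorem IV.2 at an index $k\ge r$. The first $15k$ singular values of $H-\tilde H$ are at most $K_0\sigma_{k+1}$, and $\sigma_{j+14k}(H-\tilde H)\le\sigma_j$ for all $j$. With $K=15K_0^2$, this gives
$$\|H-\tilde H\|_F^2\le Kk\sigma_{k+1}^2+\Delta_k .$$
Put $a_k=(1+\varepsilon)\Delta_r-\Delta_k$. The index $k$ succeeds if $Kk\sigma_{k+1}^2\le a_k$. Otherwise,
$$a_{k+1}=a_k+\sigma_{k+1}^2>a_k\Big(1+\frac1{Kk}\Big)\ge a_k\Big(\frac{k+1}k\Big)^{1/K}.$$
Since $a_r=\varepsilon\Delta_r$ and $a_k\le2\Delta_r$, some index $k\le r(2/\varepsilon)^K$ succeeds. ∎

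### B. Federated Communication

Fix any set of clients, and let $X$ and $Y$ be their concatenated snapshot matrices. For a feasible solution, put $L_i=PQ_iP^\top$ and $f=\sum_if_i$. For an orthogonal projector $\Pi$, define
$$f^\Pi=\sum_i\|\Pi Y_i-L_i\Pi X_i\|_F^2+\|(I-\Pi)Y\|_F^2 .$$
The next lemma is a perturbation bound of the type used in [14].

**Lemma VI.1.** *If $E_X=(I-\Pi)X$ and $E_Y=(I-\Pi)Y$ have spectral norm at most $\tau$, then $|\sqrt f-\sqrt{f^\Pi}|\le3\beta\sqrt r\,\tau$.*

*Proof.* Let $M$ be the concatenation of the matrices $\Pi Y_i-L_i\Pi X_i$. The columns of $(I-\Pi)M$ lie in the range of $(I-\Pi)P$, so this matrix has rank at most $r$. Hence
$$\big|\|M+E_Y\|_F^2-f^\Pi\big|=2\big|\langle(I-\Pi)M,E_Y\rangle\big|\le2\sqrt r\,\tau\sqrt{f^\Pi}.$$
It follows that $\|M+E_Y\|_F$ is within $2\sqrt r\,\tau$ of $\sqrt{f^\Pi}$. The true residual differs from $M+E_Y$ by the concatenation of the matrices $L_i(I-\Pi)X_i$. Its Frobenius norm is at most $\beta\|P^\top E_X\|_F\le\beta\sqrt r\,\tau$. ∎

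*Proof of Theorem IV.4.* Set $R=r+\lceil81(K_0^2+1)\beta^2r/\varepsilon^2\rceil$. Suppose that
$$\tau^2\le(K_0^2+1)\,\frac{f+\delta}{R-r}. \tag{7}$$
Then Lemma VI.1 gives $|\sqrt f-\sqrt{f^\Pi}|\le(\varepsilon/3)\sqrt{f+\delta}$, and so $|f-f^\Pi|\le\varepsilon(f+\delta)$. It remains to find suitable projectors.

**Upload.** Every feasible $(P,Q)$ satisfies $f_i\ge\Delta_r(Y_i)\ge\Delta_{r+1}(Z_i)$. Put
$$\sigma^2=\frac{\Delta_{r+1}(Z_i)+\delta}{R-r}>\sigma_{R+1}(Z_i)^2 .$$
Apply Theorem IV.1 to the first $nW$ rows of $Z_i$, obtaining $S$ of order at most $14R$. Let $S_g\subset\mathbb R^m$ be spanned by the leading $\min(R,m)$ left singular vectors of the remaining rows. The projector $\Pi$ onto $S\oplus S_g$ satisfies $\|(I-\Pi)Z_i\|^2\le(K_0^2+1)\sigma^2$, which implies (7) for this client.

Take $\tilde f_i=f^\Pi$. This function is determined by the following data:

- the pair $(C,A)$ and a basis of $S_g$;
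- the Gram matrix of the stacked coordinates of $\Pi X_i$ and $\Pi Y_i$, which has at most $30R$ rows;
- the scalar $\|(I-\Pi)Y_i\|_F^2$.

Together they contain $O((n+m+R)R)$ reals.

**Broadcast.** Now use all clients. The first $nW$ rows of $Y$ are the windows of the records with their first samples removed. These shortened records have length at least $2W-1$. Apply Theorem IV.1 to them with $k=R$ and $\sigma^2=(\Delta_r(Y)+\delta)/(R-r)$. The rows then take the form $O(C,A)\Xi+E$ with $\|E\|\le K_0\sigma$.

The last $W-1$ window blocks of $X$ equal the first $W-1$ window blocks of $Y$. Outside its first block, the window part of $X$ is therefore within $K_0\sigma$ of $O(C,A)A^{-1}\Xi$. Let $\Pi$ project onto the sum of $\operatorname{range}O(C,A)$, the first $n$ coordinate directions, and the last $m$ coordinate directions. Lemma VI.1 applies with $\tau=K_0\sigma$, and (7) holds because $f\ge\Delta_r(Y)$.

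Let $P'$ be an orthonormal basis of the range of $\Pi P$. Then $\Pi L_i\Pi=P'Q_i'P'^\top$ with $\|Q_i'\|\le\beta$. The loss of this feasible solution is
$$\sum_i\|\Pi(\Pi Y_i-L_i\Pi X_i)\|_F^2+\|(I-\Pi)Y\|_F^2\le f^\Pi\le f+\varepsilon(f+\delta).$$
The basis $P'$ is specified by $(C,A)$ and at most $(14R+n+m)r$ coefficients. ∎

*Remark VI.2.* Counting reals does not conceal a linear dependence on $W$ in the description of $S$. After choosing a column basis of $O(C,A)$, the entries of $\Pi_S$ are rational functions of degree $O(sW)$ in $ns+s^2$ variables. By the sign-pattern bound [17], rounding them to accuracy $\gamma\le1/2$ has at most $(nWs/\gamma)^{O(ns+s^2)}$ outcomes. At fixed accuracy, the number of bits needed is therefore logarithmic in $W$.

### C. The Order Must Increase

The infinite AAK theorem keeps the rank equal to $k$. For finite windows this fails, already for a periodic signal with a small drift.

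**Proposition VI.3.** *Let $k\ge1$, $n=N=1$, $W=k+2$ and $T_1=2W-1$. Let $x=y+\eta e$, where*
$$y(t)=\mathbf 1[t\equiv0\bmod(k+1)]-\frac1{k+1},\qquad e(t)=t-k .$$
*For all sufficiently small $\eta>0$, every model subspace $S$ of order at most $k$ satisfies*
$$\|(I-\Pi_S)H\|\ge\tfrac15(k+1)^{1/4}\,\sigma_{k+1}(H)>0 .$$

*Proof.* Let $q=1+z+\dots+z^k$ and $p=(1-z)q$. The symmetric matrix $H(y)$ has rank $k$, and its kernel is spanned by $q$ and $p$. These vectors satisfy $\|q\|^2=k+1$, $\|p\|^2=2$ and $\langle q,p\rangle=1$.

The functional $\Lambda_e(f)=\sum_te(t)f_t$ satisfies
$$\Lambda_e(q^2)=\Lambda_e(p^2)=0,\qquad\Lambda_e(qp)=-(k+1)^2 .$$
The cosine of the angle between $q$ and $p$ is at most $1/2$. Thus the compression of $H(e)$ to the kernel is nonzero and has norm at most $2(k+1)^2/(\|q\|\|p\|)$. First-order eigenvalue perturbation gives
$$0<\sigma_{k+1}(H)\le\sqrt2\,(k+1)^{3/2}\eta+O(\eta^2). \tag{8}$$

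Suppose that, along a sequence $\eta\to0$, there are models of order at most $k$ with error at most $\alpha\eta$. Let $q_\eta$ be the characteristic polynomial of the model, scaled to have norm $\|q\|$. By the Cayley–Hamilton theorem, $q_\eta$ and $(1-z)q_\eta$ are orthogonal to $S$. Hence $\|HF\|\le\alpha\eta\|F\|$ for both of these vectors $F$. Every limit of $q_\eta$ lies in $\ker H(y)$ and has degree at most $k$. After passing to a subsequence and choosing signs, $q_\eta\to q$.

For any polynomial $u$ of degree at most $k$,
$$q_\eta p=q_\eta\cdot(1-z)u+(1-z)q_\eta\cdot(q-u).$$
Apply $\Lambda_x$, note that $\Lambda_y$ vanishes on multiples of $q$, divide by $\eta$, and pass to the limit. This yields
$$(k+1)^2\le\alpha\Big(\sqrt{k+1}\,\|(1-z)u\|+\sqrt2\,\|q-u\|\Big).$$
Choose $u_j=\min\{1,(j+1)/\rho,(k+1-j)/\rho\}$ with $\rho=\sqrt{k+1}$. Then $\|(1-z)u\|^2\le2/\rho$ and $\|q-u\|^2\le2\rho$, so
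$$\alpha\ge\frac{(k+1)^{7/4}}{2+\sqrt2}.$$
Comparison with (8) proves the claim, since $\sqrt2\,(2+\sqrt2)<5$. ∎

## VII. Conclusion

For records of at least $2W-1$ samples, approximate low rank of the pooled windows is equivalent to approximate agreement with one shared linear system, up to universal factors in order and spectral error. This gives a finite block AAK theorem. With records of at least $2W$ samples and norm-bounded local operators, it also removes the window length from the number of reals exchanged in federated Koopman training. We have not optimized the constants, and we claim no practical saving at short windows such as the value $W=20$ used in [3]. It remains open to determine the smallest order inflation that permits a constant error factor, and to find a fast, numerically stable construction.
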